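# C-Detectability of Reversible Petri Nets: Decidability and Complexity without Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** C-detectability asks whether an observer, who starts watching a labeled Petri net at an unknown reachable marking, can tell the crucial markings from all others. We ask whether this unknown starting point can make the property decidable for unbounded nets. We consider reversible nets whose unobservable subnet is acyclic and has no source transition, with crucial sets defined in Presburger arithmetic. In this class the four types of C-detectability separate completely. An unbounded net with a crucial marking is never strongly C-detectable. Periodically strong C-detectability is Ackermann-complete, periodically weak C-detectability is hyper-Ackermann-complete, and weak C-detectability is undecidable. The lower bounds need only one crucial marking and no unobservable transition. The periodically weak property becomes undecidable if the observer knows the initial marking, or if reversibility is dropped.

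## I. Introduction

Supervision and diagnosis of a discrete event system rely on estimates of its state. Detectability, introduced by Shu, Lin and Ying [2], describes when these estimates become exact. For finite automata, weak and weak periodic detectability are PSPACE-complete [3]. So is the strong periodic property when only specified pairs of states must be separated [4].

For unbounded labeled Petri nets with a known initial marking, Masopust and Yin [5] show that strong detectability is decidable and weak detectability is not. Zhang and Giua [6] obtain similar results for further variants. Current-state opacity is undecidable [7], even for one secret marking [5].

Lan, Tong, Guo and Seatzu [1] define four types of *C-detectability*, in which only a set of crucial markings has to be recognized, and verify them for bounded nets. Unlike [5], they let the observation begin at any reachable marking. This appears to be a minor modeling choice. We ask whether it can take the place of boundedness as a source of decidability.

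It can for *reversible* nets, which are always able to return to their initial marking. Reversibility is a standard requirement on cyclically operated systems [16], and it allows unbounded buffers. The contributions are the following.

- In a reversible net, every estimate of [1] is upward closed within the reachability set. Using this, we classify the four properties for reversible nets with an acyclic, source-free unobservable subnet and a Presburger crucial set.

| Type | Result | Statements |
|---|---|---|
| strong | fails for unbounded nets unless no marking is crucial | III.2 |
| periodically strong | Ackermann-complete | IV.2, V.2 |
| periodically weak | hyper-Ackermann-complete | IV.3, V.6 |
| weak | semi-decidable and undecidable | IV.4, V.8 |

- For the periodically weak property, decidability is lost if either reversibility or the unknown starting point is dropped (Proposition V.9).
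- In the same setting, current-state opacity is decidable and hyper-Ackermann-complete. Trace universality of labeled Petri nets without unobservable transitions has the same complexity (Corollary V.7).

Trace universality was proved decidable in [8], and Ackermann-complete for one counter in [9]. It is described as Ackermann-complete in arbitrary dimension in [10]. Corollary V.7 shows that the Ackermannian upper bound does not extend that far.

Several ideas are borrowed. The additive structure of reversible reachability sets is classical [11], and Theorem IV.3 follows the pruning argument of [8]. The counting in Theorem IV.2 is in the spirit of the termination analysis in [12]. Theorem V.6 uses the scheme of computing a fast-growing function and then its inverse [13], and an encoding of ordinals by sets of vectors as in [14]. Theorem V.8 combines Mayr's budget argument [15] with the use of states as counters from [9].

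Section II collects the background, and Section III describes the estimates of reversible nets. Sections IV and V give the algorithms and the lower bounds.

## II. Preliminaries and Background

### A. Petri Nets and C-Detectability

Let $G=(N,M_0,E,\ell)$ be a labeled Petri net (LPN) system with $m$ places and reachability set $R$. The function $\ell$ assigns to each transition a letter of $E$ or, if the transition is unobservable, the empty word. We write $M\Rightarrow_w M'$ if a firing sequence with label $w$ leads from $M$ to $M'$. Unless stated otherwise, we assume:

- **(A1)** $G$ is deadlock free.
- **(A2)** The unobservable subnet is acyclic, and each of its transitions has an input place.
- **(A3)** $G$ is *reversible*: $M_0$ is reachable from every marking of $R$.

By (A2), every infinite firing sequence has an infinite label, and unobservable reachability is described exactly by the state equation [16]. The crucial set $\mathcal M_c$ consists of the reachable markings that satisfy a given Presburger formula. This covers the finite sets and linear constraints of [1]. The size of the input is denoted by $s$.

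**Definition II.1** ([1]). The *estimate* of $w\in E^*$ is
$$\mathcal C(w)=\{M' \mid M\Rightarrow_w M' \text{ for some } M\in R\}.$$
The word $w$ is *ambiguous* if $\mathcal C(w)\cap\mathcal M_c\neq\emptyset$ and $|\mathcal C(w)|>1$. An *infinite observation* is the label of an infinite firing sequence from a marking of $R$. The system is

- *strongly* (*weakly*) *C-detectable* if, for some $K$, every (some) infinite observation has no ambiguous prefix of length at least $K$;
- *periodically strongly* (*weakly*) *C-detectable* if, for some $K$, every (some) infinite observation has no $K$ consecutive ambiguous prefixes. ⋄

Since $\mathcal C(uw)\subseteq\mathcal C(w)$, every suffix of an ambiguous word is ambiguous.

**Proposition II.2** ([17]). The mutual reachability relation of a Petri net is defined by a Presburger formula of size elementary in the size of the net.

### B. Vector Addition Systems

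A labeled vector addition system with states (VASS) of dimension $d$ has finitely many edges $(q,a,\delta,q')$, where $a$ is a letter and $\delta\in\mathbb Z^d$ is the *effect*. Such an edge leads from $(q,x)$ to $(q',x+\delta)$ whenever both vectors lie in $\mathbb N^d$. Effects that are not mentioned are zero.

Each VASS has a distinguished state $q^*$. A *trace* is the label of a run from $(q^*,0)$, and the VASS is *universal* if all words are traces. Its *reversal* has the edges $(q',a,-\delta,q)$. The mirror image of a word $w$ is written $\tilde w$.

### C. Orders and Complexity Classes

The fast-growing functions are given by $F_0(x)=x+1$, $F_{\xi+1}(x)=F_\xi^{x+1}(x)$, and diagonalization at limit ordinals. In particular, $F_\omega(x)=F_{x+1}(x)$ and $F_{\omega^\omega}(x)=F_{\omega^{x+1}}(x)$.

The class ACK consists of the problems solvable in time $F_\omega(p(s))$ with $p$ primitive recursive. The strictly larger class HACK allows time $F_{\omega^\omega}(p(s))$ with $p$ multiply recursive. Hardness refers to primitive recursive and multiply recursive reductions, respectively. Neither class changes if a primitive recursive function is applied to the bound, or if the bound is imposed on the counters of a two-counter machine [18].

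Write ${\downarrow}X$ for the downward closure of $X$ in $\mathbb N^m$. An *$\omega$-marking* is a vector in $(\mathbb N\cup\{\omega\})^m$. Every downward closed set $D$ is the union of the sets ${\downarrow}z$, where $z$ ranges over a unique finite antichain $\max D$ of $\omega$-markings. If ${\downarrow}y\subseteq D$, then $y\le z$ for some $z\in\max D$. The norms $\|z\|$ and $\|D\|$ are the largest finite entries in $z$ and in $\max D$.

A sequence is *bad* if no term is below or equal to a later one. Bad sequences of $\omega$-markings are finite, and so are bad sequences of downward closed sets under inclusion.

**Proposition II.3** ([19], [14]). For each increasing primitive recursive $h$ there is a primitive recursive $p$ with the following property. A bad sequence whose $i$-th term has norm at most $h^i(x)$ has length at most

1. $F_\omega(p(m+x))$, if its terms are $\omega$-markings;
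2. $F_{\omega^\omega}(p(m+x))$, if its terms are downward closed subsets of $\mathbb N^m$.

The cited bounds concern vectors and finite sets of vectors over $\mathbb N$. Coding a finite entry $x$ by $(x,0)$ and $\omega$ by $(0,1)$ preserves badness and gives the form above.

## III. Estimates of Reversible Nets

For $X\subseteq R$, let
$$\mathrm{pre}_w(X)=\{M\in R\mid M\Rightarrow_w M'\text{ for some }M'\in X\}.$$
This set is nonempty exactly when $\mathcal C(w)$ meets $X$.

**Lemma III.1.** Let $G$ be reversible.

1. If $M,M+e\in R$ with $e\in\mathbb N^m$, then $R+e\subseteq R$.
2. If $M'\in\mathcal C(w)$ and $M'\le M''\in R$, then $M''\in\mathcal C(w)$.
3. For $X\subseteq R$, we have $\mathrm{pre}_w(R\cap{\downarrow}X)\subseteq{\downarrow}\mathrm{pre}_w(X)$.
4. Some $e\in\mathbb N^m$ with $R+e\subseteq R$ is positive exactly on the unbounded places.

*Proof.* Every $M'\in R$ is reachable from $M$. The same firing sequence leads from $M+e$ to $M'+e$, which proves 1).

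Now let $M\in R$, $M\Rightarrow_wM'$ and $M'+e\in R$ with $e\ge0$. By 1), $M+e\in R$. Also $M+e\Rightarrow_wM'+e$. This proves 2) and 3).

For each unbounded place, Dickson's lemma gives reachable markings $M\le M'$ that differ on that place. Let $e$ be the sum of these differences. By 1), $R+e\subseteq R$, so $e$ vanishes on the bounded places. ∎

If $G$ is unbounded, then $\mathcal C(w)+e\subseteq\mathcal C(w)$ with $e\ne0$. Every nonempty estimate is therefore infinite, and $w$ is ambiguous exactly when $\mathcal C(w)$ meets $\mathcal M_c$.

**Proposition III.2.** Let $G$ be unbounded and satisfy (A1)–(A3).

1. $G$ is strongly C-detectable iff $\mathcal M_c=\emptyset$.
2. $G$ is periodically strongly C-detectable iff only finitely many words have all their prefixes ambiguous.
3. $G$ is periodically weakly C-detectable iff some estimate is nonempty and disjoint from $\mathcal M_c$.

*Proof.* By (A1)–(A3), every firing sequence from a reachable marking extends to a cycle with a nonempty label.

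1) If $\mathcal M_c=\emptyset$, no word is ambiguous. Otherwise, repeating a cycle through a crucial marking gives infinitely many ambiguous prefixes.

2) If $uv'$ is ambiguous for every prefix $v'$ of $v$, then every prefix of $v$ is ambiguous. Conversely, a word whose prefixes are all ambiguous has a nonempty estimate, so it is a prefix of an infinite observation.

3) Necessity is immediate. Suppose that $\mathcal C(w)$ is nonempty and misses $\mathcal M_c$. Extend a firing sequence labeled $w$ to a cycle and repeat it. Prefixes ending in $w$ occur with bounded gaps, and none of them is ambiguous. ∎

**Example III.3.** Consider one initially empty place, a transition labeled $a$ that adds a token, and a transition labeled $b$ that removes one. Then $R=\mathbb N$ and $\mathcal C(w)=\{x\mid x\ge\theta(w)\}$. The letter $a$ raises $\theta$ by one, and $b$ lowers it by one unless it is zero.

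Let $\mathcal M_c=\{0\}$. The observation $a^\omega$ shows weak C-detectability. Every word $b^j$ is ambiguous, so the periodically strong property fails, although no marking can generate $b^\omega$. ⋄

## IV. Verifying C-Detectability

### A. Construction of the Backward Graph

For $a\in E$ and downward closed $D$, put
$$\Phi_a(D)={\downarrow}\mathrm{pre}_a(R\cap D).$$
This operator is monotone and distributes over unions. By Lemma III.1(3), for $X\subseteq R$ and $j\geq1$,
$$\Phi_{a_1}\cdots\Phi_{a_j}({\downarrow}X)={\downarrow}\mathrm{pre}_{a_1\cdots a_j}(X).\tag{1}$$

**Lemma IV.1.** There is a fixed increasing elementary function $g$, with $g(x)>x$, such that:

- $\max{\downarrow}R$ and $\max{\downarrow}\mathcal M_c$ have norm at most $g(s)$ and are computable in time $g(s)$;
- if $x\ge s$ and $\|D\|\le x$, then $\max\Phi_a(D)$ has norm at most $g(x)$ and is computable in time $g(x)$.

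*Proof.* By (A3) and Proposition II.2, $R$ has a Presburger definition of elementary size. Quantifier elimination for Presburger arithmetic takes elementary time [20]. Hence a definition can be found by enumeration: among the sets with definitions within that size bound, $R$ is the least one that contains $M_0$ and is closed under firing.

By (A2), the relation $\Rightarrow_a$ is also Presburger definable. Thus each downward closed set in the statement has a definition of elementary size. For each choice of the $\omega$-positions, the finite parts of its maximal $\omega$-markings form a finite definable set. Quantifier elimination lists that set. ∎

If $G$ is bounded, then $R$ has elementary size, and the observer method of [1] decides all four properties in elementary time. In the proofs of this section we therefore take $G$ to be unbounded.

The *backward graph* has the $\omega$-markings as nodes. It has an edge $z\xrightarrow{a}z'$ for each $z'\in\max\Phi_a({\downarrow}z)$. Its initial nodes are the elements of $\max{\downarrow}\mathcal M_c$. Equation (1), monotonicity and Lemma IV.1 give three properties.

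- **(B1)** A word $w$ is ambiguous iff $\tilde w$ labels a path from an initial node.
- **(B2)** If $z\xrightarrow{a}z'$ and $y\ge z$, then $y\xrightarrow{a}y'$ for some $y'\ge z'$.
- **(B3)** A path of length $j$ from an initial node ends at a node of norm at most $g^{j+1}(s)$.

### B. Periodically Strong C-Detectability

Each prefix of a word may be ambiguous for a different reason, so we must follow an unbounded number of paths at once. The proof finds a scale at which the older paths add nothing to the younger ones.

**Theorem IV.2.** Under (A1)–(A3), periodically strong C-detectability is in ACK. For unbounded $G$, there is a computable Ackermannian bound $K$ such that the following are equivalent:

1. $G$ is not periodically strongly C-detectable;
2. some word of length $K$ has all its prefixes ambiguous;
3. for some nonempty word $v$, all prefixes of $v^\omega$ are ambiguous.

*Proof.* Put $\Delta_0=0$ and define
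$$b_l=g^{\Delta_l+1}(s),\qquad \tau_l=2^{(b_l+2)^m},\qquad \Delta_{l+1}=\Delta_l+2^{l+2}\tau_l .$$
Since $l,m\le b_l$, we have $b_{l+1}\le h(b_l)$ for a fixed primitive recursive $h$. Let $\Lambda$ be the bound of Proposition II.3(1) for bad sequences whose $l$-th term has norm at most $b_l$. Put $K=2\Delta_\Lambda$.

Proposition III.2 gives 3)⇒1)⇒2). Assume 2), and let $u_1\cdots u_K$ be the mirror image of that word. By (B1), for each $0\le p\le K$ there is a path
$$z_p(p),\ z_p(p+1),\ \dots,\ z_p(K)$$
from an initial node, labeled $u_{p+1}\cdots u_K$.

For a time $i$ with $\Delta_\Lambda\le i<K$ and for $l\le\Lambda$, let $U_i^l$ be the upward closure, among $\omega$-markings, of
$$\{z_p(i)\mid i-\Delta_l\le p\le i\}.$$
By (B3), these generators have norm at most $b_l$. So for fixed $l$ there are at most $\tau_l$ possible sets $U_i^l$.

The inclusions $U_i^0\subseteq\dots\subseteq U_i^\Lambda$ cannot all be strict. Otherwise, choosing in each set a generator outside the preceding set gives a bad sequence of length $\Lambda+1$. Choose $l<\Lambda$ with $U_i^l=U_i^{l+1}$, and call $(l,U_i^l)$ the *type* of $i$.

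We claim that two times $i<j$ have the same type $(l,U)$ and satisfy $j-i\le\Delta_{l+1}-\Delta_l$. If not, the number of times whose type has first component $l$ is at most
$$\tau_l\left\lceil\frac{\Delta_\Lambda}{2^{l+2}\tau_l}\right\rceil\le\frac{\Delta_\Lambda}{2^{l+1}} .$$
Summing over $l<\Lambda$ gives fewer than $\Delta_\Lambda$ times, a contradiction.

Let $y=u_{i+1}\cdots u_j$. If $i-\Delta_l\le p\le j$, then $j-p\le\Delta_{l+1}$, and hence
$$z_p(j)\in U_j^{l+1}=U.\tag{2}$$
For $p\le i$, this says that every generator of $U_i^l=U$ has a path labeled $y$ into $U$. By (B2), so does every element of $U$.

For $i\le p<j$, (2) says that $u_{p+1}\cdots u_j$ labels a path from an initial node into $U$. Consequently every factor of $y^\omega$ labels a path from an initial node. By (B1), statement 3) holds with $v=\tilde y$.

Finally, Lemma IV.1 allows 2) to be tested in time primitive recursive in $K+s$. ∎

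Condition 3) plays the role of the ambiguous cycles of [1], although the observer may now be infinite.

### C. The Two Weak Properties

**Theorem IV.3.** Under (A1)–(A3), periodically weak C-detectability is in HACK.

*Proof.* Read a word from right to left. Starting from $(D_0,D'_0)=({\downarrow}\mathcal M_c,{\downarrow}R)$, apply $\Phi_a$ to both components for each letter $a$. By (1) and Proposition III.2(3), we must decide whether some word leads to a pair with $D=\emptyset$ and $D'\neq\emptyset$.

Let $e$ be as in Lemma III.1(4). Then $\mathrm{pre}_w(R)+e\subseteq\mathrm{pre}_w(R)$. Hence every element of $\max D'_i$ equals $\omega$ on the unbounded places and is at most $g(s)$ elsewhere. The second component thus takes at most $\tau=2^{(g(s)+2)^m}$ values. Number these values, and let $t_i$ be the number of $D'_i$.

Consider a shortest successful word. Only its last set $D_i$ is empty. There are no $i<j$ with $D_i\subseteq D_j$ and $t_i=t_j$, since the letters between them could be deleted. Therefore the nonempty sets
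$$D_i\times{\downarrow}(t_i,\tau-t_i)$$
form a bad sequence in dimension $m+2$. Lemma IV.1 controls their norms, so Proposition II.3(2) bounds the length of the word. It suffices to try all words up to that length. ∎

**Proposition IV.4.** Under (A1)–(A3), weak C-detectability is semi-decidable.

*Proof.* We show that it holds iff there are $M\in R$ and firing sequences $M\Rightarrow_uM_1\Rightarrow_vM_2$ such that $v$ is nonempty, $M_1\le M_2$, $\mathcal C(uv)\subseteq\mathcal C(u)$, and $uv'$ is unambiguous for every prefix $v'$ of $v$. These conditions can be checked in Presburger arithmetic.

If they hold, then $uv^\omega$ is a witness. Conversely, follow a witness beyond its last ambiguous prefix. After each observed prefix $w$, record the current marking and the set ${\downarrow}(R\setminus\mathcal C(w))$. Both orders are well-quasi-orders, so some record is below a later one. By Lemma III.1(2), the later estimate is contained in the earlier one. ∎

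## V. Lower Bounds

### A. Making a Net Reversible

Let $\mathcal V$ be a VASS of dimension $d\ge1$ with state set $Q$. Add a state $\mathit{hub}$, a letter $\diamond$, and the following edges:

- a loop at $\mathit{hub}$ for every letter, including $\diamond$;
- $\diamond$-loops at $\mathit{hub}$ that increment or decrement any one counter;
- $\diamond$-edges from every state to $\mathit{hub}$ and from $\mathit{hub}$ to every state.

Regard the result as an LPN $G^+(\mathcal V)$, with one place for each state and one for each counter. The initial marking is $(\mathit{hub},0)$, and the only crucial marking is $(q^*,0)$.

If $\mathcal V$ has an edge of zero effect into $q^*$ from another state, let $G^-(\mathcal V)$ be the same net without the $\diamond$-edge into $q^*$.

**Lemma V.1.** Both nets are live, reversible and unbounded, and have no unobservable transition. Every infinite word is an infinite observation. Moreover:

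1. If $w$ contains no $\diamond$ and $q\in Q$, then $(q,x)\in\mathcal C(w)$ iff some run of $\mathcal V$ labeled $w$ ends in $(q,x)$.
2. In $G^+(\mathcal V)$, we have $\mathcal C(u\diamond)=R$ for every $u$.
3. In $G^-(\mathcal V)$, no word ending in $\diamond$ is ambiguous.

*Proof.* All configurations in $(Q\cup\{\mathit{hub}\})\times\mathbb N^d$ are mutually reachable through $\mathit{hub}$, so they form $R$. The loops keep $\{\mathit{hub}\}\times\mathbb N^d$ in every estimate. The claims follow because $\mathit{hub}$ is entered and left only by $\diamond$. ∎

When the construction is applied to the reversal of $\mathcal V$, a word $w$ without $\diamond$ is ambiguous iff $\tilde w$ is a trace of $\mathcal V$.

### B. Periodically Strong C-Detectability

A *reset machine* is a finite control graph whose edges increment a counter, decrement a positive counter, or reset a counter to zero. Reachability of a given state $q_f$, starting from the initial state with zero counters, is ACK-hard [13]. In positive instances of size $s$, a run of length at most $F_\omega(p(s))$ exists, for a fixed primitive recursive $p$ [19].

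**Theorem V.2.** Periodically strong C-detectability is ACK-hard for live reversible nets with one crucial marking and no unobservable transition.

*Proof.* Precede the reset machine by a chain of edges that resets every counter. Add an edge $\#$ from $q_f$ to the beginning of the chain. Take the edges as letters. We construct two VASS.

The first reads only paths of the control graph, starting anywhere. If the first letter resets a counter $c$, it copies the operations on $c$ to its own counter until the next reset of $c$.

The second is built from the usual weak computers [22]. Let $P_0$ be `x++`, and let $P_{j+1}$ be

```
loop{x--; y_j++; z_j++};  loop{z_j--; x++};  y_j++;  loop{y_j--; P_j}
```

Here a loop runs any number of times, and decrements block at zero. By induction, every run of $P_j$ is finite, and some run replaces $x$ by $F_j(x)$.

For a suitable $j$, loading $x:=j$ and running $P_j$ therefore gives a VASS whose longest run has a finite length $B$, larger than $F_\omega(p(s))$ plus the length of the chain. Let each of its edges read any letter other than $\#$. From every state, let $\#$ lead to a sink that reads all letters. The traces are then the words with no $\#$-free prefix longer than $B$.

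Let $\mathcal V$ be the synchronous product of the two VASS. Suppose that $q_f$ is reachable, and let $\gamma$ consist of the chain, a shortest run to $q_f$, and $\#$. Every factor of $\gamma^\omega$ is a trace of $\mathcal V$.

Conversely, suppose that all suffixes of some word of length $2B+2$ are traces. The word contains two occurrences of $\#$. Between consecutive occurrences lies a path through the chain to $q_f$. The suffixes beginning at its resets show that no counter becomes negative, so this path is a run.

The initial state of $\mathcal V$ has an outgoing $\#$-edge of zero effect, so we may apply $G^-$ to the reversal of $\mathcal V$. By Lemma V.1 and Proposition III.2(2), this net is periodically strongly C-detectable iff $q_f$ is unreachable. ∎

### C. Periodically Weak C-Detectability

A *set program* has a nondeterministic finite control and finitely many registers holding finite subsets of $\mathbb N^d$. One register is the constant $\{0\}$, and the others are initially empty. For $\delta\in\mathbb Z^d$, write
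$$Y+\delta=\{y+\delta\mid y\in Y\}\cap\mathbb N^d .$$
The instructions are assignments $X:=\bigcup_i(Y_i+\delta_i)$, with a finite and possibly empty union, and assertions $Y+\delta=\emptyset$. The program *accepts* if it can reach its final location without violating an assertion.

**Lemma V.3.** From a set program one can construct a VASS that is not universal iff the program accepts.

*Proof.* The states are $q^*$, the locations, the registers, and a sink that reads every letter. The letters are the instructions and a letter $\mathit{end}$. On any first letter, $q^*$ moves to the initial location or to the constant register.

On an instruction from location $p$ to $p'$, the state $p$ moves to $p'$, and every other location moves to the sink. Registers that are not assigned have a loop. An assignment gives an edge of effect $\delta_i$ from each $Y_i$ to $X$. An assertion gives an edge of effect $\delta$ from $Y$ to the sink. The letter $\mathit{end}$ is read only by the sink and by the nonfinal locations, which move to the sink.

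By induction, the vectors reachable at a register state are the contents of that register. The sink is reachable exactly after a violation. So a word fails to be a trace iff its first letter is followed by an accepting execution and then $\mathit{end}$. ∎

Let $e_l$ denote the $l$-th unit vector. A set program can hold a number $x$ as $\{0,e_1,\dots,xe_1\}$. It can copy and increment such a counter, and assert that the counter is at most a constant. It can also decrement it by $X:=(X-e_1)\cup\{0\}$, which leaves zero unchanged. It cannot assert that a counter is positive, so we need another way to exclude decrements at zero.

**A potential.** Fix $k\ge2$, put $d=k+1$, and order $\mathbb N^k$ lexicographically. Let $\mathbb A$ be the set of nonincreasing, eventually zero sequences $\alpha=(\alpha_0,\alpha_1,\dots)$ over $\mathbb N^k$. It is well ordered lexicographically. Let $\mathbb A_n$ be the finite subset in which all coordinates are at most $n$ and $\alpha_j=0$ for $j>n$.

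Let $\lambda(\alpha,n)$ be the largest $r$ for which there is a chain
$$\alpha>\beta^0>\dots>\beta^{r-1},\qquad \beta^i\in\mathbb A_{3^in}.$$
It exists by König's lemma. Put $H(\alpha,n)=3^{\lambda(\alpha,n)}n$. Then $H$ is nondecreasing in both arguments, and
$$H(0,n)=n,\qquad H(\alpha,n)=H(\pi_n(\alpha),3n)\quad(\alpha\ne0),\tag{3}$$
where $\pi_n(\alpha)$ is the largest element of $\mathbb A_n$ strictly below $\alpha$.

For nonzero $\alpha\in\mathbb A_n$, this predecessor is explicit. Let $\alpha_r$ be the last nonzero term, and let $i$ be its last nonzero coordinate. Then $\pi_n(\alpha)$ keeps $\alpha_0,\dots,\alpha_{r-1}$ and has the vector
$$\alpha_r-e_i+n(e_{i+1}+\dots+e_k)\tag{4}$$
at each of the positions $r,\dots,n$.

**Lemma V.4.** Let $\alpha^{\rm in}=(2e_1,0,0,\dots)$, $n_0=k^k$ and $\kappa=k-1$. Then $H(\alpha^{\rm in},n_0)\ge F_{\omega^\kappa}(\kappa)$.

*Proof.* The Hardy computation of $F_{\omega^\kappa}(\kappa)$ gives a strictly decreasing sequence of $F_{\omega^\kappa}(\kappa)-\kappa$ ordinals below $\omega^{\omega^\kappa}$. In its $i$-th term ($i\ge0$), all Cantor normal form coefficients, including those in the exponents, are at most $\kappa+i$ [21].

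Write such an ordinal as $\omega^{\xi_0}+\dots+\omega^{\xi_r}$ with nonincreasing exponents. Replace each summand by the vector consisting of $1$ followed by the $\kappa$ coefficients of its exponent, most significant first. This preserves the order and gives elements of $\mathbb A$ below $\alpha^{\rm in}$. The $i$-th element has at most $(k+i)^k\le3^ik^k$ nonzero terms, so it lies in $\mathbb A_{3^in_0}$. Hence $\lambda(\alpha^{\rm in},n_0)\ge F_{\omega^\kappa}(\kappa)-\kappa$, and the claim follows. ∎

A finite set $X\subseteq\mathbb N^k\times\mathbb N$ represents the sequence $\langle X\rangle\in\mathbb A$ given by
$$\langle X\rangle_j=\max\bigl(\{0\}\cup\{v\mid (v,j')\in X\text{ for some }j'\ge j\}\bigr).$$
The *standard code* of $\alpha$ is $[\alpha]=\{(\alpha_j,j)\mid\alpha_j\ne0\}$. The program keeps a register $X$ and a counter $n$. Its *potential* is $H(\langle X\rangle,n)$.

**Subroutines.** Below, `for` and `choose` are unfolded in the finite control, and $t$ is a counter.

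```
read(i): for l = 1..i:
            loop{Z := Z-e_l; P := P+e_l};  assert Z-e_l = ∅

copy:    Y := X;  X := ∅;  J := {0}
         loop{Z := Y; P := J; read(k); X := X ∪ P;
              Y := Y-e_d; J := J+e_d}
         Z := Y
```

Suppose that the loops of `read(i)` run $p_1,\dots,p_i$ times. Its $l$-th assertion fails iff the original $Z$ contains a point $y$ with $y_1\ge p_1,\dots,y_{l-1}\ge p_{l-1}$ and $y_l>p_l$. So all its assertions hold iff $(y_1,\dots,y_i)\le(p_1,\dots,p_i)$ lexicographically for every $y$ in the original $Z$.

Consequently, if `copy` starts with $\langle X\rangle=\alpha$ and its outer loop runs $r$ times, it ends with
$$X=\{(v_j,j)\mid j<r\},\qquad J=\{(0,r)\},\qquad \langle Z\rangle=(\alpha_r,\alpha_{r+1},\dots),\tag{5}$$
where $v_j\ge\alpha_j$ for each $j<r$. The choice $v_j=\alpha_j$ is possible.

The next two subroutines apply (3) in the two directions.

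```
down: copy;  for l = 1..k: assert Z-e_d-e_l = ∅
      choose i in 1..k;  P := {0};  read(i-1)
      Z := Z-e_i;  loop{Z := Z-e_i; P := P+e_i}
      for l = i..k: assert Z-e_l = ∅
      for l = i+1..d: {t := n; loop{t--; P := P+e_l}; assert t = 0}
      X := X ∪ P
      t := n;  n := 0;  loop{t--; n += 3};  assert t = 0

up:   t := n;  n := 0;  for l = 1..d: Z_l := X
      loop{n++; t--; t--; t--; for l = 1..d: Z_l := Z_l-e_l}
      assert t = 0;  for l = 1..d: assert Z_l-e_l = ∅
      copy;  choose i in 1..k;  P := J;  read(i)
      X := X ∪ (P+e_i)
```

**Lemma V.5.** No successful execution of `down` or `up` decreases the potential. Moreover, for nonzero $\alpha\in\mathbb A_n$:

- `down` can turn any representation of $(\alpha,n)$ into one of $(\pi_n(\alpha),3n)$;
- `up` can turn $([\pi_n(\alpha)],3n)$ into $([\alpha],n)$.

*Proof.* Primes on $X$ and $n$ denote final values.

Consider `down`, started with $\langle X\rangle=\alpha$. Its last line gives $n'\ge3n$, which settles the case $\alpha=0$. Let $\alpha\ne0$, and use the notation of (5). The assertions of the first line say that $\alpha_j=0$ for $j>r$. If the next $i$ loops run $p_1,\dots,p_i$ times, the assertions of lines 2–4 say that
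$$\alpha_r\le v:=(p_1,\dots,p_{i-1},p_i+1,0,\dots,0).$$
The point added to $X$ is $(\bar v,j)$, where $\bar v$ begins with $p_1,\dots,p_i$, its other coordinates are at least $n$, and $j\ge n$.

Put $\beta=\pi_n(\alpha)$. Then $\beta<(v_0,\dots,v_{r-1},v,0,\dots)$, and the first difference occurs at a position at most $r$. If it occurs before $r$, then $\beta<\langle X'\rangle$. Otherwise $\beta_r<v$. The coordinates of $\beta_r$ are at most $n$, so $\beta_r\le\bar v$. Since $\beta$ is nonincreasing and vanishes after position $n$, we obtain $\beta\le\langle X'\rangle$ term by term. In both cases,
$$H(\langle X'\rangle,n')\ge H(\beta,3n)=H(\alpha,n).$$

Now consider `up`, started with $\langle X\rangle=\beta$. Its first three lines ensure that $3n'\ge n$ and $X\subseteq\{0,\dots,n'\}^d$. Hence $\beta\in\mathbb A_{n'}$. The remaining lines produce a sequence whose first $r$ terms are at least those of $\beta$, and whose next term exceeds $\beta_r$. Thus $\langle X'\rangle>\beta$, and (3) gives
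$$H(\langle X'\rangle,n')\ge H(\beta,3n')\ge H(\beta,n).$$

For the last two claims, choose $r$ and $i$ as in (4), and run every other loop the least number of times that its assertions allow. Then `down` writes the vector (4) at position $n$. The subroutine `up` reads the first $i$ coordinates of (4) and adds $e_i$, which restores $\alpha_r$. ∎

**Theorem V.6.** Periodically weak C-detectability is HACK-hard for live reversible nets with one crucial marking and no unobservable transition.

*Proof.* Take an instance of a problem in HACK. In multiply recursive time, compute $\kappa\ge1$ and a deterministic two-counter machine with the following behavior. Started with zero counters, it keeps $c_1+c_2\le F_{\omega^\kappa}(\kappa)$. It accepts, with both counters zero, iff the instance is positive.

Put $k=\kappa+1$ and $B=H(\alpha^{\rm in},n_0)$. The set program has three phases.

1. Set $X:=[\alpha^{\rm in}]$ and $n:=n_0$. Repeat `down` any number of times. Assert $X-e_l=\emptyset$ for all $l\le k$, which means $\langle X\rangle=0$. Then set $X:=\emptyset$.
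2. Simulate the machine. Accompany each increment of $c_1$ or $c_2$ by a decrement of $n$, and each decrement by an increment of $n$. Implement zero tests by assertions. On acceptance, assert $c_1=c_2=0$.
3. Repeat `up` any number of times. Assert $n\le n_0$, $X-3e_1=\emptyset$, and $X-e_l=\emptyset$ for $2\le l\le d$.

Suppose that the program accepts. By Lemma V.5, phase 2 starts with $n\ge B$. The last assertions give $\langle X\rangle\le\alpha^{\rm in}$, so the final potential is at most $B$. By Lemma V.5 again, phase 2 ends with $n\le B$.

During phase 2, the sum $n+c_1+c_2$ never decreases, and it increases whenever a zero counter is decremented. Hence no such decrement occurs. The simulation is exact, and the machine accepts.

Conversely, suppose that the machine accepts. By Lemma V.5, phase 1 can end with $n=B$. By Lemma V.4, this suffices for an exact simulation. Phase 3 can then reverse the steps of phase 1.

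Let $\mathcal V$ be the VASS of Lemma V.3, and apply $G^+$ to its reversal. By Lemma V.1 and Proposition III.2(3), this net is periodically weakly C-detectable iff $\mathcal V$ is not universal. ∎

A net is *current-state opaque* for a secret $S$ if no nonempty estimate is contained in $S$.

**Corollary V.7.** The following problems are HACK-complete:

1. current-state opacity under (A1)–(A3), for Presburger secrets and the estimates of Definition II.1;
2. trace universality of VASS, or equivalently of LPNs without unobservable transitions, with the dimension part of the input.

*Proof.* By Proposition III.2(3), an unbounded net is opaque iff it is not periodically weakly C-detectable for $R\setminus S$. The bounded case is elementary. This gives 1). For 2), the proof of Theorem V.6 establishes hardness. Its last paragraph reduces nonuniversality of any VASS to the problem of Theorem IV.3. ∎

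### D. Weak C-Detectability

**Theorem V.8.** Weak C-detectability is undecidable for live reversible nets with one unbounded place, one crucial marking and no unobservable transition.

*Proof.* We first recall Mayr's argument [15] that it is undecidable whether a reset machine has an infinite run from some configuration.

Given a two-counter machine, add counters $b$ and $u$. Each simulated step moves a unit from $b$ to $u$. Increments take their unit from $b$, decrements return it to $b$, and zero tests become resets. In the halting state, a loop moves units from $c_1,c_2,u$ to $b$. These three counters are then reset, and the simulation restarts.

If the two-counter machine halts, a large $b$ gives an infinite run. Conversely, an infinite run restarts infinitely often. The sum of the four counters never increases, so it is eventually constant. From then on only zero counters are reset, and each complete round is a halting computation.

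Given a reset machine, we now build a one-dimensional VASS $\mathcal V$. Its states are $q^*$, a state $o$, and one *register* state for each counter and each control state of the machine. The state $o$ has a loop for every letter. An edge $\iota$ of the machine, from $p$ to $p'$, becomes a letter with the following edges:

- $o\to p'$ with effect $1$, and $o\to q$ for every other control state $q$;
- $o\to c$ if $\iota$ resets the counter $c$, and otherwise $c\to c$ with the effect of $\iota$ on $c$;
- $p\to q^*$, and also $c\to q^*$ if $\iota$ decrements $c$.

A further letter $\mathit{load}$ labels the edge $o\to q^*$ and a loop of effect $1$ at each register.

In $G^+(\mathcal V)$, the estimate at a state $r$ has the form $\{x\mid x\ge\theta_r\}$. Initially all thresholds are zero, and $\theta_o$ stays zero. After a letter of $\mathcal V$, the new threshold of $r'$ is the minimum of $\max(\theta_r+\delta,0)$ over that letter's edges from $r$ to $r'$ with effect $\delta$.

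A word ending in $\iota$ is therefore unambiguous iff, before $\iota$, we have $\theta_p\ge1$ and, when $\iota$ decrements $c$, also $\theta_c\ge1$. In that case the counter thresholds change as in the machine, and $p'$ becomes the only control state with a positive threshold. Words ending in $\mathit{load}$ or $\diamond$ are ambiguous. So an eventually unambiguous infinite observation yields an infinite run.

Conversely, let $\iota_1\iota_2\cdots$ be an infinite run, and let $j$ exceed its initial counter values. Larger counters enable the same edges. Hence $\mathit{load}^{\,j}\iota_1\iota_2\cdots$ is eventually unambiguous. ∎

### E. The Role of the Assumptions

**Proposition V.9.** For deadlock-free nets without unobservable transitions and with Presburger crucial sets, periodically weak C-detectability is undecidable in each of the following cases:

1. the estimates are those of Definition II.1, but the net need not be reversible;
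2. the net is reversible, but all observations are known to start at $M_0$.

*Proof.* Let $I$ be the set of edges of a two-counter machine. We use the alphabet $I\cup\{\#\}$, two counters $x,y$, the states of the machine, and further states $\mathit{start},h,r_1,r_2,\mathit{err},\mathit{pos},\mathit{neg}$. The initial marking is $(\mathit{start},0,0)$. The edges are as follows.

- The letter $\#$ leads from $\mathit{start}$ and from $h$ to each of $h,r_1,r_2$ and the initial state of the machine.
- The states $h,\mathit{err},\mathit{pos},\mathit{neg}$ loop on $I$.
- A machine state follows the edge that is read, or moves to $\mathit{err}$ if that edge starts elsewhere. We may assume that $\mathit{err}$ is reachable.
- The state $r_i$ loops on $I$, counting the increments of $c_i$ in $x$ and its decrements in $y$. It may instead move to $\mathit{pos}$ on a zero test of $c_i$, or to $\mathit{neg}$ while counting a decrement of $c_i$.

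A marking is crucial if its state is $\mathit{err}$ or a nonhalting machine state, if its state is $\mathit{pos}$ and $x>y$, or if its state is $\mathit{neg}$ and $x<y$.

The state $h$ is reachable only with zero counters. Hence an observation $u\#\gamma$ with $\gamma\in I^*$ is unambiguous iff $\gamma$ is a halting computation. Words of $I^*$ are ambiguous, since both $h$ and $\mathit{err}$ remain possible. So the property holds iff the machine halts, with $(\#\gamma)^\omega$ as a witness. This proves 1).

For 2), add a crucial state $\mathit{trap}$ that loops on all letters. Add $\diamond$-edges between all pairs of states, and $\diamond$-loops that decrement the counters. The net is now reversible. Every observation containing $\diamond$ is ambiguous, since $h$ and $\mathit{trap}$ remain possible forever. Every other nonempty observation from $M_0$ begins with $\#$ and has the same estimate as before. ∎

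## VI. Conclusions and Future Work

In a reversible net, an unknown starting point makes the estimates upward closed within the reachability set. Under (A1)–(A3) and for Presburger crucial sets, this makes both periodic types of C-detectability decidable without boundedness. The periodically strong type is ACK-complete and the periodically weak type is HACK-complete, while the weak type remains undecidable.

Our lower bounds for the periodic types use a growing number of unbounded places, and we have not determined the complexity when this number is fixed. We also leave open the periodically strong property for reversible nets with a known initial marking.
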